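# A SHORT PROOF OF THE SQUARE ROOT LAW FOR DEGENERATE BARRIER TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jittorntrum and Osborne considered minimizers of the log barrier function converging to a solution at which the active constraint gradients are independent, the strong second-order sufficiency condition holds, and some active constraint has a zero multiplier. They showed that the error lies asymptotically between two explicit multiples of $r^{1/2}$, where $r$ is the barrier parameter. We prove this theorem, with its constants, by adding two scalar Taylor expansions of the Lagrangian. No preliminary study of the direction of approach is needed. We also obtain their estimate for the derivatives of a nearly degenerate trajectory by a change of scale. This second result assumes uniform bounds on the problem data, and holds for barrier parameters up to a small multiple of $\gamma^{-2}$, where $\gamma$ is their measure of degeneracy.

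## 1. Introduction

We are concerned with the mathematical programming problem (MPP)

$$\min f(\mathbf x)\quad\text{subject to}\quad g_i(\mathbf x)\ge 0,\quad i=1,\dots,\ell, \tag{1.1}$$

where $f$ and the $g_i$ are twice continuously differentiable functions of $\mathbf x\in\mathbb R^n$, and with its barrier function

$$B(\mathbf x,r)=f(\mathbf x)-r\sum_{i=1}^{\ell}\log g_i(\mathbf x). \tag{1.2}$$

Let $r_k>0$ tend to zero, and let $\mathbf x_k$ be a minimizer, or merely a stationary point, of $B(\cdot,r_k)$ in the region where every $g_i$ is positive. Gradients are written as rows. In terms of the Lagrangian

$$L(\mathbf x,\mathbf u)=f(\mathbf x)-\sum_{i=1}^{\ell}u_ig_i(\mathbf x)$$

and the vector $\mathbf u_k$ with components $u_{ik}=r_k/g_i(\mathbf x_k)$, we have

$$\nabla_xL(\mathbf x_k,\mathbf u_k)=0,\qquad u_{ik}\,g_i(\mathbf x_k)=r_k,\quad i=1,\dots,\ell. \tag{1.3}$$

Suppose that $\mathbf x_k\to\mathbf x^*$. Let $I=\{i:\ g_i(\mathbf x^*)=0\}$ index the active constraints, and let $R$ index the others. The following fact is classical [1]; we include its proof for completeness.

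**PROPOSITION 1.1.** *If the $\nabla g_i(\mathbf x^*)$, $i\in I$, are linearly independent, then $\mathbf u_k$ converges to the unique vector $\mathbf u^*$ satisfying the Kuhn–Tucker conditions*

$$\nabla_xL(\mathbf x^*,\mathbf u^*)=0,\qquad u_i^*\ge0,\quad u_i^*g_i(\mathbf x^*)=0,\quad i=1,\dots,\ell. \tag{1.4}$$

PROOF. For $i\in R$ we have $u_{ik}=O(r_k)$, so $\sum_{i\in I}u_{ik}\nabla g_i(\mathbf x_k)\to\nabla f(\mathbf x^*)$. The matrix $A_k$ with rows $\nabla g_i(\mathbf x_k)$, $i\in I$, has the convergent right inverse $A_k^{\mathrm T}(A_kA_k^{\mathrm T})^{-1}$ for large $k$. Multiplication by this shows that $u_{ik}$ converges for $i\in I$ too. Now (1.4) is the limit of (1.3), and independence gives uniqueness. ∎

Put

$$I_1=\{i\in I:\ u_i^*>0\},\qquad I_2=\{i\in I:\ u_i^*=0\},$$

$$H=\nabla_x^2L(\mathbf x^*,\mathbf u^*),\qquad T=\{\mathbf t:\ \nabla g_i(\mathbf x^*)\mathbf t=0\ \text{ for } i\in I_1\}.$$

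We use the terminology of Jittorntrum and Osborne [4].

**DEFINITION.** The MPP is *degenerate* if $I_2\ne\emptyset$. The point $\mathbf x^*$ is a *regular local solution* if

(i) $\mathbf x_k\to\mathbf x^*$,

(ii) the $\nabla g_i(\mathbf x^*)$, $i\in I$, are linearly independent, and

(iii) there are positive constants $m$ and $M$ such that

$$m\|\mathbf t\|^2\le\mathbf t^{\mathrm T}H\mathbf t\le M\|\mathbf t\|^2,\qquad\mathbf t\in T. \tag{1.5}$$

Any vector norm may be used here. Only the left inequality in (1.5) restricts the problem.

For a smooth non-degenerate problem, a regular local solution is approached with error $O(r_k)$, and extrapolation in $r$ is available [1]. The main theorem of [4], Theorem 2.1 there, says that degeneracy changes the error to exact order $r_k^{1/2}$. Our purpose is to give a simpler proof of it. This occupies the first part of Section 2 and uses only Proposition 1.1, Taylor's theorem and compactness of the unit sphere.

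The rest of the paper is supplementary. Section 3 treats the derivative estimate [4, Theorem 3.1], with its uniformity assumptions and range of validity made explicit. The Appendix recovers the result on multipliers [4, Theorem A.1].

## 2. The rate of convergence in the degenerate case

An example with error of order $r_k^{1/2}$ appears in Fiacco and McCormick [1, p. 81], and Mifflin [5] obtained an upper bound of this order under convexity assumptions. The two-sided estimate below is due to Jittorntrum and Osborne [4], whose proof is the shortest earlier one known to us. Later studies of degenerate trajectories include those of Monteiro and Tsuchiya [6], for monotone linear complementarity problems, and Wright and Orban [7], who allow dependent constraint gradients.

Our argument rests on the symmetry between (1.3) and (1.4). Each of $\mathbf x_k$ and $\mathbf x^*$ is stationary for its own Lagrangian, so we expand each Lagrangian about its stationary point and evaluate it at the other. The resulting combination of four values of $L$ is familiar from convex duality. Haeser, Hinder and Ye [3, equation (22)] use it to prove maximal complementarity of limiting multipliers, extending work of Güler and Ye [2]. Here it counts the degenerate constraints.

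**THEOREM 2.1.** *If $\mathbf x^*$ is a regular local solution of a degenerate MPP, then*

$$\sqrt{\frac{|I_2|}{M}}\;r_k^{1/2}+o(r_k^{1/2})\ \le\ \|\mathbf x_k-\mathbf x^*\|\ \le\ \sqrt{\frac{|I_2|}{m}}\;r_k^{1/2}+o(r_k^{1/2}). \tag{2.1}$$

PROOF. Let $\mathbf d_k=\mathbf x_k-\mathbf x^*$, which is non-zero because some constraint is active at $\mathbf x^*$. By stationarity and Taylor's theorem,

$$L(\mathbf x_k,\mathbf u^*)-L(\mathbf x^*,\mathbf u^*)=\tfrac12\mathbf d_k^{\mathrm T}H\mathbf d_k+o(\|\mathbf d_k\|^2),$$

$$L(\mathbf x^*,\mathbf u_k)-L(\mathbf x_k,\mathbf u_k)=\tfrac12\mathbf d_k^{\mathrm T}H\mathbf d_k+o(\|\mathbf d_k\|^2),$$

since in both cases the Hessian at the intermediate point tends to $H$. On addition the values of $f$ cancel, and the left sides give

$$\sum_{i=1}^{\ell}(u_{ik}-u_i^*)\bigl(g_i(\mathbf x_k)-g_i(\mathbf x^*)\bigr)=r_k\sum_{i=1}^{\ell}\Bigl(1-\frac{u_i^*}{u_{ik}}\Bigr)\Bigl(1-\frac{g_i(\mathbf x^*)}{g_i(\mathbf x_k)}\Bigr).$$

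In the last sum, a factor equals $1$ if its starred quantity is zero, and tends to $0$ otherwise. The sum therefore tends to $|I_2|$, and

$$r_k\bigl(|I_2|+o(1)\bigr)=\mathbf d_k^{\mathrm T}H\mathbf d_k+o(\|\mathbf d_k\|^2). \tag{2.2}$$

As $|I_2|\ge1$, this gives $r_k=O(\|\mathbf d_k\|^2)$. Hence, for $i\in I_1$,

$$g_i(\mathbf x_k)-g_i(\mathbf x^*)=r_k/u_{ik}=O(\|\mathbf d_k\|^2),$$

so every limit point of the unit vectors $\mathbf d_k/\|\mathbf d_k\|$ lies in $T$. Dividing (2.2) by $\|\mathbf d_k\|^2$ and using (1.5), we find that every limit point of the bounded sequence $|I_2|r_k/\|\mathbf d_k\|^2$ lies in $[m,M]$. This is (2.1). ∎

**REMARK 2.1.** The upper bound in [4] has $m\alpha$ in place of $m$, where $0<\alpha\le1$ is a constant from an auxiliary lemma. Thus (2.1) implies the statement given there, whatever the value of $\alpha$. Both constants in (2.1) are attained, in the Euclidean norm, by $f=\frac12\|\mathbf x\|^2$ with $g_i=x_i$, $i=1,\dots,n$. In that case $m=M=1$, $|I_2|=n$ and $\|\mathbf x_k\|^2=nr_k$.

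**REMARK 2.2.** The balance (2.2) corresponds to equation (2.5) of [4], and the simplification lies in how it is reached and used. The proof in [4] first establishes the weaker rate $r_k=o(\|\mathbf d_k\|)$, deduces the limiting angles with the constraint gradients, and derives a lemma on an orthogonal splitting of $\mathbf d_k$. It then linearizes the vector stationarity equations, multiplies by $\mathbf d_k$, and expands the constraints to convert gradient terms back into differences. Above, the differences occur exactly from the start, and tangency is a one-line consequence of (2.2). The preliminary rate, the splitting lemma and the conversion are all unnecessary.

**REMARK 2.3.** Independence of the gradients was used only to make $\mathbf u_k$ converge. Also, feasibility of $\mathbf x_k$ puts every limiting direction in the cone

$$\{\mathbf t\in T:\ \nabla g_i(\mathbf x^*)\mathbf t\ge0\ \text{ for } i\in I_2\}, \tag{2.3}$$

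so (1.5) is needed only on this cone. The same proof therefore gives the order of convergence in the setting studied by Wright and Orban [7].

**COROLLARY 2.1.** *Let $\mathbf x_k\to\mathbf x^*$, and suppose that some $\mathbf v$ satisfies $\nabla g_i(\mathbf x^*)\mathbf v>0$ for all $i\in I$. Suppose also that, for every $\mathbf u^*$ satisfying (1.4), the corresponding set $I_2$ is non-empty and $\mathbf t^{\mathrm T}H\mathbf t>0$ for all non-zero $\mathbf t$ in (2.3). Then $\|\mathbf x_k-\mathbf x^*\|/r_k^{1/2}$ is bounded above and bounded away from zero.*

PROOF. Multiplying the first equation of (1.3) by $\mathbf v$ shows that the positive numbers $u_{ik}$ are bounded. Every subsequence thus has a further subsequence on which $\mathbf u_k$ converges to a solution of (1.4). By Remark 2.3, (2.1) holds on it for some positive $m$ and $M$. Hence the ratio cannot tend to $0$ or $\infty$ along any subsequence. ∎

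## 3. The growth of derivatives near degeneracy

Now let the MPP be non-degenerate, with $I\neq\emptyset$, and use Euclidean norms. As in [4], rescale the objective and the constraints so that the active gradients have length one and the largest multiplier is one. We retain our notation for the rescaled problem, except that its barrier parameter is called $p$. The measure of degeneracy of [4] is then

$$\gamma=\max_{i\in I}1/u_i^*\ \ge 1.$$

Write $\mathbf z=(\mathbf x,\mathbf u)$ and

$$\Phi(\mathbf z)=\bigl(\nabla_xL(\mathbf x,\mathbf u),\,u_1g_1(\mathbf x),\dots,u_\ell g_\ell(\mathbf x)\bigr)^{\mathrm T}.$$

Equations (1.3) take the form $\Phi(\mathbf z)=p\mathbf b$, where $\mathbf b$ consists of $n$ zeros followed by $\ell$ ones. The trajectory is the branch $\mathbf z(p)$ of solutions starting at $\mathbf z^*=(\mathbf x^*,\mathbf u^*)$.

In [4] its derivatives are estimated by an induction which counts powers of $\gamma$, both in $\mathbf z$ and in smooth functions of $\mathbf z$. A normalization of the kind familiar from the Kantorovich analysis of Newton's method gives the exponent directly. Conditions (a) and (b) below spell out the uniformity that is implicit in the order estimates of [4].

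**THEOREM 3.1.** *Fix $n$, $\ell$, an integer $q\ge0$, and constants $m,C>0$. Consider a family of rescaled non-degenerate problems, each having a regular local solution which satisfies (1.5) with this $m$, and such that*

*(a) $f$ and the $g_i$ have continuous derivatives up to order $q+3$, bounded by $C$, on the ball $\|\mathbf x-\mathbf x^*\|\le1/C$;*

*(b) the matrix of active gradients at $\mathbf x^*$ has smallest singular value at least $1/C$, and $g_i(\mathbf x^*)\ge1/C$ for $i\in R$.*

*Then the trajectory exists for $0\le p\le c\gamma^{-2}$, and on this interval*

$$\left\|\frac{d^{q+1}\mathbf z}{dp^{q+1}}\right\|=O(\gamma^{2q+1}). \tag{3.1}$$

*The constant $c>0$ and the implied constant depend only on $n,\ell,q,m,C$.*

PROOF. We first show that $J=\Phi'(\mathbf z^*)$ has an inverse of norm $O(\gamma)$. Suppose that $J$ maps $(\mathbf v,\mathbf w)$ to a vector $(\mathbf h,\mathbf s)$ of norm at most one. With all functions evaluated at $\mathbf x^*$, this means

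$$H\mathbf v-\sum_{i=1}^{\ell}w_i\nabla g_i^{\mathrm T}=\mathbf h,\qquad u_i^*\nabla g_i\mathbf v=s_i\ \ (i\in I),\qquad g_iw_i=s_i\ \ (i\in R).$$

Let $\mathbf t$ be the orthogonal projection of $\mathbf v$ on $T$. By (b), the last two sets of equations give $\mathbf v-\mathbf t=O(\gamma)$ and $w_i=O(1)$ for $i\in R$. Multiplying the first equation by $\mathbf t^{\mathrm T}$ gives $m\|\mathbf t\|^2\le O(\gamma)\|\mathbf t\|$. So $\mathbf v=O(\gamma)$, and the first equation and (b) then give $\mathbf w=O(\gamma)$, as required.

Now set

$$\Psi(\mathbf y)=\gamma J^{-1}\Phi(\mathbf z^*+\mathbf y/\gamma),\qquad\|\mathbf y\|\le1/C.$$

Then $\Psi(0)=0$, $\Psi'(0)$ is the identity, and

$$\Psi^{(j)}=\gamma^{1-j}J^{-1}\Phi^{(j)}=O(1),\qquad 2\le j\le q+2.$$

In particular $\Psi'$ is within $\frac12$ of the identity on a ball of fixed radius. By the inverse function theorem, $\Psi$ has a local inverse on the ball of half that radius, with uniformly bounded derivatives up to order $q+1$. The equation $\Phi(\mathbf z)=p\mathbf b$ is therefore solved, for $0\le p\le c\gamma^{-2}$, by

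$$\mathbf z(p)=\mathbf z^*+\gamma^{-1}\Psi^{-1}(p\mathbf a),\qquad\mathbf a=\gamma J^{-1}\mathbf b=O(\gamma^2). \tag{3.2}$$

By local uniqueness and Proposition 1.1, this curve contains $(\mathbf x_k,\mathbf u_k)$ for all large $k$. Each differentiation of (3.2) introduces one factor $\mathbf a$, so the derivative of order $q+1$ is $O(\gamma^{-1}\gamma^{2(q+1)})$. ∎

**REMARK 3.1.** Neither the exponent nor the order of the interval can be improved under these assumptions. Take

$$f=x_1+\gamma^{-1}x_2-\tfrac12x_2^2,\qquad g_1=x_1,\qquad g_2=x_2.$$

The trajectory from $\mathbf x^*=0$ is

$$x_1=p,\qquad x_2=\frac{1-\sqrt{1-4\gamma^2p}}{2\gamma}.$$

The derivative of $x_2$ of order $q+1$ at $p=0$ is a fixed positive multiple of $\gamma^{2q+1}$, and the barrier function has no stationary point when $p>\frac14\gamma^{-2}$. Thus the requirement in [4] that $p$ be small enough must in general depend on the member of the family.

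**REMARK 3.2.** The induction in [4] uses the bound $\|\Phi'(\mathbf z(p))^{-1}\|=O(\gamma)$ at the value of $p$ in question. Suppose this bound is known at some other point of the trajectory, with $\mathbf u(p)$ uniformly bounded and $\|\mathbf x(p)-\mathbf x^*\|\le1/(2C)$. Then the same change of scale, centred at $\mathbf z(p)$ and applied to $\Phi-p\mathbf b$, gives (3.1) at that point also.

## Appendix

Theorem A.1 of [4] assumes that the multiplier estimates for the degenerate constraints behave like a common power of $r$. It shows, by expanding the determinant and minors of the Jacobian, that the exponent must be $\frac12$. This also follows from the next result, in which no power law is assumed.

**THEOREM A.1.** *If $\mathbf x^*$ is a regular local solution of a degenerate MPP, then $\mathbf u_k-\mathbf u^*=O(r_k^{1/2})$. For $i\in I_2$, the ratio $u_{ik}/r_k^{1/2}$ is also bounded away from zero.*

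PROOF. By (1.3), (1.4) and Theorem 2.1,

$$\sum_{i=1}^{\ell}(u_{ik}-u_i^*)\nabla g_i(\mathbf x_k)=\nabla_xL(\mathbf x_k,\mathbf u^*)=O(\|\mathbf x_k-\mathbf x^*\|)=O(r_k^{1/2}).$$

The terms with $i\in R$ are $O(r_k)$, so the first assertion follows on multiplying by the right inverse used in Proposition 1.1. For $i\in I_2$ we have $g_i(\mathbf x_k)=O(r_k^{1/2})$, and the second assertion follows from $u_{ik}=r_k/g_i(\mathbf x_k)$. ∎
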